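\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}

\title{The cost of exploration in average-reward Markov decision processes with linear critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average-reward Markov decision processes in which the differential Q-function of every log-linear policy is within $\eta$ of a linear function of $d$ features. This is the approximation property that policy mirror descent with a linear critic uses. With a generative model, it allows suboptimality $\epsilon+O(\sqrt d\,\eta)$ after polynomially many samples. For a single trajectory, the guarantee of Li, Wu and Lan also depends on coverage constants that can be exponentially small. We show that no algorithm can dispense with such constants. We construct ergodic instances with mixing time $O(d^{1/4})$ and exponentially small $\eta$ on which constant accuracy requires $\exp(\Omega(d^{1/4}))$ transitions. Even when features and parameters have norm at most one, a polynomial number of transitions leaves an error of order $\sqrt{\eta/d}$. If the whole feature matrix is given in advance, it leaves an error of order $\tmix\eta/d$. These results separate the generative and Markovian models exponentially for log-linear policies.
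\end{abstract}

\section{Introduction}

Average-reward Markov decision processes (AMDPs) model systems that run indefinitely and are judged by their steady-state performance. Large AMDPs are commonly solved by actor-critic methods whose critic is linear in $d$ features. If the actor takes mirror descent steps in the Kullback--Leibler geometry, every policy it produces is \emph{log-linear}, that is, a softmax of a linear function of the features. The features therefore only have to approximate the Q-functions of log-linear policies.

Whether this property suffices for efficient learning may depend on how samples are obtained. A \emph{generative model} lets the critic start anywhere. In the \emph{Markovian model} there is one trajectory, and informative states must first be reached. For this model, Li, Wu and Lan \cite{LWL} combine stochastic policy mirror descent (SPMD) with an exploratory variance-reduced temporal difference critic (EVRTD). Their Corollary~3 gives suboptimality $\epsilon+O(\epsilon_{\mathrm{approx}})$, where $\epsilon_{\mathrm{approx}}$ is the error of the critic's fixed point. For $\epsilon_{\mathrm{approx}}\le1$, the number of transitions is
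\begin{equation}\label{eq:lwl}
\widetilde O\big(\tmix^5\,\bar\mu^{-2}\,\underline\lambda^{-1}\epsilon^{-2}\big).
\end{equation}
Here $\bar\mu$ is the smallest eigenvalue of the feature covariance under the critic's sampling distribution, and $\underline\lambda$ is the smallest probability of a state-action pair. The bound exceeds the number of state-action pairs, although the algorithm stores only $O(d)$ parameters. We ask whether better exploration can replace these two coverage constants by a polynomial in $d$ and $\tmix$.

Other analyses of policy-based methods contain similar constants. POLITEX and MDP-EXP2 assume uniformly excited features \cite{Politex,Wei}, and the analysis of log-linear natural policy gradient uses a relative condition number \cite{AKLM}. Recently, Arda and Eryilmaz \cite{AE} obtained a single-trajectory bound whose leading dependence is $d\,\tmix^3/\epsilon^2$, multiplied by the cube of a distribution mismatch coefficient. PC-PG explores deliberately, but it needs the features to fit Q-functions that include its exploration bonuses \cite{PCPG}.

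Coverage can be avoided under a stronger approximation hypothesis. For layered episodic problems in which \emph{all} memoryless policies have nearly linear Q-functions, Weisz, Gy\"orgy and Szepesv\'ari \cite{WGS} give an online algorithm with polynomial sample complexity; see also \cite{Mh}. It sees features only at visited states, depends logarithmically on the parameter norm, and tolerates inverse polynomial approximation error. Its analysis uses policies that are not log-linear.

The existing lower bounds do not answer our question. Those of \cite{WAS,WWK,WSG} assume linearity only for optimal value functions, which does not suffice for SPMD. Among them, \cite{WWK} separates online from generative access under a gap condition. The bound of Du et al.\ \cite{DKWY} covers all policies, but it needs an approximation error of order $d^{-1/2}$, up to horizon factors, and it holds equally with a generative model. In this paper we prove lower bounds in the regime where SPMD succeeds with a generative model, so that the difficulty is due to exploration alone.

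\subsection{Main contributions}

Let $\eta$ be the largest approximation error over log-linear policies. Our lower bounds apply to all learners, whatever their exploration rule and computational power.
\begin{itemize}
\item \textbf{Features observed along the trajectory.} Constant accuracy can require $\exp(\Omega(d^{1/4}))$ transitions although $\eta\le\exp(-\Omega(d^{1/4}))$ and $\tmix=O(d^{1/4})$. With features and parameters of norm at most one, no polynomial learner has an error floor $\mathrm{poly}(d,\tmix)\,\eta^{c}$ for any $c>1/2$. A superpolynomial bound holds even when $\tmix\le4$.
\item \textbf{Known feature matrix.} If only the transition kernel is unknown, no polynomial learner has an error floor $\mathrm{poly}(d)\,\tmix^{c}\,\eta$ for any $c<1$. With a generative model, the floor $O(\sqrt d\,\eta)$ is attainable.
\item \textbf{Consequence for SPMD with EVRTD.} On a subfamily of our instances, the error of the EVRTD fixed point is also exponentially small. There the bound \eqref{eq:lwl} is at most a fixed power of the sample complexity of any algorithm.
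\end{itemize}

We note three limits of these results. First, \cite{LWL} defines $\epsilon_{\mathrm{approx}}$ as a maximum over all policies, although its proof uses it only at the log-linear iterates. Our lower bounds concern this weaker hypothesis, and we make no claim about the stronger one. Second, as in \cite{WAS,WWK}, the action set is exponentially large. Third, $\eta$ can be arbitrarily small, but we do not treat $\eta=0$.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\I\{\cdot\}$ for an indicator, and $\mathbf 1$ for the all-ones vector. The span seminorm is $\spn{x}=\max_i x_i-\min_i x_i$, and $\|x\|_D^2=x^\top Dx$. Logarithms are natural, and $\widetilde O$ hides logarithmic factors.

\section{Background and problem setting}

\subsection{Average-reward MDPs and log-linear policies}

An AMDP has finite state and action sets $\cS$ and $\cA$, a kernel $\mathsf P$, and rewards $r\in[0,1]$. The costs of \cite{LWL} correspond to $-r$. A stationary policy $\pi$ induces a chain $P_\pi$ on states and a chain $P^\pi$ on state-action pairs. The AMDP is \emph{ergodic} if every $P_\pi$ is irreducible and aperiodic. We then write $\nu^\pi$ for its stationary distribution, $\rho(\pi)$ for the average reward, and $\rho^*=\max_\pi\rho(\pi)$. The mixing time $\tmix$ is the least $t$ with $\|P_\pi^t(s,\cdot)-\nu^\pi\|_1\le1/2$ for all $s$ and $\pi$. The differential value functions are determined, up to a common constant, by
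\begin{equation}\label{eq:bellman}
Q^\pi=r-\rho(\pi)\mathbf 1+\mathsf PV^\pi,\qquad V^\pi(s)=\textstyle\sum_a\pi(a|s)Q^\pi(s,a).
\end{equation}

\begin{lemma}\label{lem:restart}
Suppose that the rewards lie in $[0,R]$ and that every row of $\mathsf P$ gives mass at least $1/T$ to one fixed state, where $T$ is an integer. Then $\tmix\le2T$ and $\spn{V^\pi}\le RT$ for all $\pi$.
\end{lemma}
\begin{proof}
Each $P_\pi$ contracts both the span and the $\ell_1$ distance between distributions by the factor $1-1/T$. Now use $2(1-1/T)^{2T}<1/2$ and \eqref{eq:bellman}.
\end{proof}

Let $\psi(s,a)\in\mathbb R^d$ be the rows of a feature matrix $\Psi$. The log-linear policies are $\pi_w(a|s)\propto\exp\langle\psi(s,a),w\rangle$ for $w\in\mathbb R^d$. We define
\[
\eta_B=\sup_{w\in\mathbb R^d}\ \min_{\|\theta\|_2\le B}\spn{Q^{\pi_w}-\Psi\theta},\qquad \eta=\eta_\infty .
\]

\subsection{Observation models}

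A generative model returns a reward and a next state for any requested pair $(s,a)$. In the Markovian model, the learner follows one trajectory for $N$ steps, choosing actions by any randomized, history-dependent rule. It then outputs a stationary policy $\widehat\pi$, which need not be log-linear. Its \emph{gap} is $\E[\rho^*-\rho(\widehat\pi)]$.

We distinguish two forms of the Markovian model. With \emph{observed features}, the learner sees $\psi(s,\cdot)$ when it visits $s$, and $\widehat\pi(\cdot|s)$ may use $\psi(s,\cdot)$. This is the access model of \cite{WGS}, and it is the only access to features that SPMD with EVRTD needs. With \emph{known features}, the learner is given $\cS$, $\cA$, $r$ and $\Psi$ in advance. We call a learner \emph{polynomial} if, for target accuracy $\epsilon$, its budget $N$ is bounded by a fixed polynomial in $d$, $\tmix$, $1/\epsilon$, $\log|\cS|$ and $\log|\cA|$.

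Section~\ref{sec:actor} proves lower bounds for both forms. Section~\ref{sec:critic} compares them with what linear critics achieve.

\section{Actor: Lower bounds for policy optimization}\label{sec:actor}

Our construction borrows its outline from \cite{WAS,WWK}. One action $u$ is hidden among many actions with nearly orthogonal features. A wrong guess is unavailable at the next state, and a learner that keeps guessing wrongly rarely gets far. Nearly orthogonal features were used earlier in \cite{DKWY}.

We add three devices to make all log-linear policies have nearly linear values. \emph{Random menus} make the probability that $u$ is available linear in the features of the previous guess. Many \emph{background actions} make wrong guesses negligible at every softmax temperature, provided that $w$ satisfies certain linear inequalities. Finally, an \emph{audit state} in front of the reward makes the relevant values negligible when $w$ violates one of these inequalities.

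\subsection{A family of ergodic AMDPs}\label{sec:family}

Fix integers $k\ge1$, $q\ge4$ and $T\ge2$, and a reward level $R\in(0,1]$. Put
\[
m=q^k,\quad \delta=\tfrac1q,\quad p=\delta(1-\delta),\quad \gamma=1-\tfrac1T,\quad J=\lceil12\log m\rceil,\quad n=2q^2J,\quad d=k(n+2)+2 .
\]
Fix also an integer $\Lambda\ge d$, which controls the approximation error.

\begin{lemma}\label{lem:code}
There are sets $I_1,\dots,I_m\subset[n]$ of size $qJ$ with $|I_v\cap I_u|\le J$ whenever $v\ne u$.
\end{lemma}
\begin{proof}
Draw $m$ independent uniform words of length $qJ$ over $2q$ letters, and identify a word with its set of position-letter pairs. Two words agree in a binomial number of positions with mean $J/2$. By the Chernoff bound, this number exceeds $J$ with probability at most $e^{-J/6}\le m^{-2}$. A union bound over pairs finishes the proof.
\end{proof}

Let $F(v,u)=|I_v\cap I_u|/(qJ)$. Then $F(u,u)=1$, and $0\le F(v,u)\le\delta$ for $v\neq u$. A \emph{menu} is one of the sets $\emptyset$, $[m]$ and
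\[
U_{v,l}=\{v'\in[m]\setminus\{v\}:\ |I_v\cap I_{v'}|\ge l\},\qquad v\in[m],\ l\in[J].
\]
If $l$ is uniform on $[J]$ and $v\ne u$, then
\begin{equation}\label{eq:menu}
\Pr(u\in U_{v,l})=F(v,u)/\delta .
\end{equation}

We now define an AMDP $\cM_u$ for each $u\in[m]$. The actions are $m$ \emph{guesses} $v\in[m]$, $m\Lambda$ \emph{low} actions and $m\Lambda^2$ \emph{high} actions. The \emph{public} states are the initial state $o$, a state $\bot$, and the \emph{level states} $(i,U)$, where $i\in[k]$ and $U$ is a menu. The \emph{private} states are $z_1,\dots,z_k$, the audit state $z_{k+1}$, and a state $\top$. The reward is $R$ at $\top$ and zero at the other states just listed. At the audit state, one action is called \emph{pass}. Every other action carries a label $(i,j)\in[k]\times[n]$, and each label is used at least once.

Name the standard basis vectors of $\mathbb R^d$ as $e_o$, $e_\top$, and $f_i,g_i,e_{ij}$ for $i\in[k]$, $j\in[n]$. Put $x_{i,v}=(qJ)^{-1}\sum_{j\in I_v}e_{ij}$ and $\zeta=1/m$. The following table defines the features and an auxiliary kernel $\mathsf K$. All unlisted probability goes to $\bot$. The symbol $(k+1,U)$ stands for $z_{k+1}$ if $u\in U$, and for $\bot$ otherwise.

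\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
State & Action & Feature & Next state under $\mathsf K$\\
\hline
$o$ & any & $e_o$ & $(1,[m])$ w.p.\ $\frac{1-\zeta}2$; uniform on $\cS$ w.p.\ $\frac\zeta2$\\
$(i,U)$ & $v\in U\setminus\{u\}$ & $f_i+x_{i,v}$ & $(i+1,U_{v,l})$ w.p.\ $p/J$, for each $l\in[J]$\\
 & $u$, if $u\in U$ & $f_i+x_{i,u}$ & $(i+1,\emptyset)$ w.p.\ $p$; $z_{i+1}$ w.p.\ $1-\delta$\\
 & high & $f_i+\delta g_i$ & $(i+1,[m])$ w.p.\ $p$\\
 & low, or $v\notin U$ & $f_i$ & $(i+1,\emptyset)$ w.p.\ $p$\\
$z_i$, $i\le k$ & $u$ & $x_{i,u}-\delta g_i$ & $z_{i+1}$ w.p.\ $(1-\delta)^2$\\
 & any other & $0$ & $\bot$\\
$z_{k+1}$ & pass & $\gamma e_\top$ & $\top$\\
 & label $(i,j)$ & $\gamma e_\top+\Lambda(e_{ij}-\I\{j\in I_u\}g_i)$ & $\bot$\\
$\top$ & any & $e_\top$ & $\top$\\
$\bot$ & any & $0$ & $\bot$\\
\hline
\end{tabular}
\end{center}

For each distinct triple (feature, reward, row of $\mathsf K$) in the table, we add a \emph{twin} state at which all actions have that triple. Twins are reached only by the uniform jump from $o$, and they are needed only in Section~\ref{sec:evrtd}. There are at most $k(m+n+3)+4$ twins and $k(mJ+3)+4$ other states, so $|\cS|\le dm$.

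The kernel $\mathsf P$ follows $\mathsf K$ with probability $\gamma$ and restarts at $o$ otherwise. Every state leads to $o$ in one step and $o$ leads to every state, so $\cM_u$ is ergodic. By Lemma~\ref{lem:restart}, $\tmix\le2T$. We normalize $V^\pi(\bot)=0$. Equation \eqref{eq:bellman}, first at $\bot$ and then at the other states, gives
\begin{equation}\label{eq:disc}
\rho(\pi)=V^\pi(o)/T,\qquad Q^\pi=r+\gamma\mathsf KV^\pi .
\end{equation}
Thus $V^\pi$ is the $\gamma$-discounted value for $\mathsf K$, and $0\le V^\pi\le V^\pi(\top)=RT$.

\subsection{Linear approximation of the differential Q-functions}

Fix $u$ and $w$, and write $\pi$, $V$, $Q$ for $\pi_w$, $V^{\pi_w}$, $Q^{\pi_w}$. For $i\in[k]$ define
\[
\alpha_i=\gamma p\,V(i+1,\emptyset),\qquad \beta_i=\gamma(1-\delta)V(z_{i+1}).
\]
The table gives
\begin{equation}\label{eq:lock}
Q(z_i,u)=(1-\delta)\beta_i,\qquad V(z_i)=(1-\delta)\beta_i\,\pi(u|z_i).
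\end{equation}
At a level state with menu $U$, give each action a \emph{score} $\phi(U,a)\in[0,1]$. The score is $F(v,u)$ for a guess $v\in U$, it is $\delta$ for a high action, and it is zero otherwise. Let $\bar\phi_i(U)$ be the mean score under $\pi(\cdot|(i,U))$. The next lemma shows that a menu matters essentially only through whether it contains $u$.

\begin{lemma}\label{lem:softmax}
For every $w$, every $i\in[k]$ and every menu $U$,
\[
\beta_i\,\big|\bar\phi_i(U)-\bar\phi_i(\emptyset)-\I\{u\in U\}(1-\delta)\pi(u|z_i)\big|\le 7RT/\Lambda .
\]
\end{lemma}
\begin{proof}
Consider the inequalities
\begin{equation}\label{eq:audit}
\langle e_{i'j},w\rangle\le\I\{j\in I_u\}\langle g_{i'},w\rangle+1,\qquad i'\in[k],\ j\in[n].
\end{equation}
If one of them fails, some action at the audit state has a logit that exceeds the logit of pass by more than $\Lambda$. Then $V(z_{k+1})\le e^{-\Lambda}RT$. By \eqref{eq:lock}, $V(z_{i'})\le V(z_{i'+1})$ for all $i'$, so $\beta_i\le RT/\Lambda$. The absolute value is at most $2$, and the claim follows.

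Now assume \eqref{eq:audit}. Since $\beta_i\le RT$, it suffices to bound the absolute value by $7/\Lambda$. Let $t=\langle g_i,w\rangle$. Averaging \eqref{eq:audit} over $j\in I_v$ gives
\[
\langle x_{i,v},w\rangle\le tF(v,u)+1\qquad\text{for all }v\in[m].
\]
Cancel the common factor $e^{\langle f_i,w\rangle}$ from the softmax weights at $(i,U)$. The low actions, the high actions, and the guess $u$ when it lies in $U$ then have total weights
\[
W_{\rm lo}=m\Lambda,\qquad W_{\rm hi}=m\Lambda^2e^{\delta t},\qquad W_u=e^{\langle x_{i,u},w\rangle}\le e^{t+1}.
\]
At most $m$ actions remain, and each has weight at most $e\max\{1,e^{\delta t}\}$. Their total probability is therefore at most $e/\Lambda$. Deleting them changes the mean score by at most $e/\Lambda$. After deletion, the mean score is
\[
\phi_0+\I\{u\in U\}\frac{(1-\phi_0)W_u}{W_u+W_{\rm lo}+W_{\rm hi}},\qquad\text{where }\ \phi_0=\frac{\delta W_{\rm hi}}{W_{\rm lo}+W_{\rm hi}} .
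\]
Also $\pi(u|z_i)=W_u/(W_u+W')$ with $W'=(|\cA|-1)e^{\delta t}$, and $W_{\rm hi}\le W'\le(1+2/\Lambda)W_{\rm hi}$. Since $2e+1<7$, it remains to show that
\begin{equation}\label{eq:match}
\Big|\frac{(1-\phi_0)W_u}{W_u+W_{\rm lo}+W_{\rm hi}}-\frac{(1-\delta)W_u}{W_u+W'}\Big|\le\frac1\Lambda .
\end{equation}
If $t\le0$, then $W_u\le e^{1+\delta t}\le W_{\rm hi}/\Lambda$, so both terms lie in $[0,1/\Lambda]$.

If $t>0$, then $W_{\rm lo}\le W_{\rm hi}/\Lambda$. Hence $|\phi_0-\delta|\le\delta/\Lambda$, and both $W_{\rm lo}+W_{\rm hi}$ and $W'$ lie in $[W_{\rm hi},(1+2/\Lambda)W_{\rm hi}]$. The function $y\mapsto W_u/(W_u+y)$ is $\frac14$-Lipschitz in $\log y$. So the left side of \eqref{eq:match} is at most $\delta/\Lambda+1/(2\Lambda)\le1/\Lambda$.
\end{proof}

\begin{proposition}\label{prop:linear}
For every $w$, the vector
\[
\theta^w=V(o)e_o+RTe_\top+\sum_{i=1}^k\Big(\alpha_if_i+\beta_ig_i+\sum_{j=1}^n\big(\I\{j\in I_u\}\beta_i-\tfrac{\gamma RT}{\Lambda}\big)e_{ij}\Big)
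\]
satisfies $\|Q-\Psi\theta^w\|_\infty\le5RT/\Lambda$ and $\|\theta^w\|_2\le\sqrt d\,RT$.
\end{proposition}
\begin{proof}
Let $\xi=14RT/\Lambda$. We prove by backward induction on $i$ that, for all menus $U$,
\begin{equation}\label{eq:ind}
\big|V(i,U)-V(i,\emptyset)-\I\{u\in U\}V(z_i)\big|\le\xi .
\end{equation}
For $i=k+1$ the left side is zero. Suppose that \eqref{eq:ind} holds at $i+1$. We claim that
\begin{equation}\label{eq:Qlevel}
\big|Q((i,U),a)-\alpha_i-\beta_i\phi(U,a)\big|\le p\,\xi\qquad\text{for all }U\text{ and }a .
\end{equation}
For a low action, a guess outside $U$, or the guess $u\in U$, the left side is zero. For a guess $v\in U\setminus\{u\}$, \eqref{eq:menu} and \eqref{eq:ind} show that $Q((i,U),v)$ is within $p\xi$ of
\[
\gamma p\,V(i+1,\emptyset)+\gamma p\,\frac{F(v,u)}{\delta}V(z_{i+1})=\alpha_i+\beta_iF(v,u).
\]
For a high action the same computation applies with $\delta$ in place of $F(v,u)$. This proves \eqref{eq:Qlevel}.

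Average \eqref{eq:Qlevel} over the policy at $(i,U)$ and at $(i,\emptyset)$, and use \eqref{eq:lock} and Lemma~\ref{lem:softmax}. The left side of \eqref{eq:ind} is then at most $2p\xi+7RT/\Lambda\le\xi$, because $p\le1/4$. The induction is complete.

We now compare $Q$ with $\Psi\theta^w$. We have $\langle x_{i,v},\theta^w\rangle=\beta_iF(v,u)-\gamma RT/\Lambda$. By \eqref{eq:Qlevel}, the error at a level state is at most $p\xi+RT/\Lambda\le5RT/\Lambda$. By \eqref{eq:lock}, the error at $z_1,\dots,z_k$ is at most $RT/\Lambda$. At the audit state, $\Psi\theta^w$ equals $\gamma RT$ for pass and $0$ for all other actions, which is exact. It is also exact at $o$, $\top$ and $\bot$. A twin has the same error as the pair it copies. Finally, every coordinate of $\theta^w$ lies in $[-RT,RT]$.
\end{proof}

\subsection{Lower bound with observed features}

\begin{theorem}\label{thm:observed}
Divide all features by $2\Lambda$, and let $B=2\Lambda\sqrt d\,RT$. Each $\cM_u$ is ergodic and satisfies
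\[
\|\psi(s,a)\|_2\le1,\qquad |\cS|\le dm,\qquad |\cA|\le3m\Lambda^2,\qquad \tmix\le2T,\qquad \eta_B\le 10RT/\Lambda .
\]
For every learner that uses $N$ transitions with observed features, there is a $u\in[m]$ such that, on $\cM_u$,
\begin{equation}\label{eq:lower}
\E[\rho^*-\rho(\widehat\pi)]\ \ge\ R\Big(\Delta-\frac{2(N+k+1)}{m}\Big),\qquad \Delta=\tfrac13\gamma^{k+2}(1-\delta)^{2k}.
\end{equation}
\end{theorem}
\begin{proof}
The features in the table have norm at most $2\Lambda$, and rescaling them does not change the set of log-linear policies. So the stated properties follow from Section~\ref{sec:family} and Proposition~\ref{prop:linear}.

For every stationary policy we have $\zeta\|V^\pi\|_\infty\le RT/m$. Hence \eqref{eq:disc} at $o$ gives
\begin{equation}\label{eq:gain}
\Big|\rho(\pi)-\frac{\gamma(1-\zeta)}{2T}V^\pi(1,[m])\Big|\le\frac R{2m}.
\end{equation}
A policy that plays $u$ at $(1,[m]),z_2,\dots,z_k$ and passes the audit has $V^\pi(1,[m])\ge\gamma^{k+1}(1-\delta)^{2k}RT$. Since $\zeta\le1/4$, we obtain $\rho^*\ge R\Delta-R/(2m)$.

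To bound $\rho(\widehat\pi)$, consider the following experiment. Run the learner for $N$ steps from $o$. Then run $\widehat\pi$ for $k$ steps of $\mathsf K$ from $(1,[m])$. Call a move from level $i$ to a state $(i+1,\cdot)$ an \emph{advance}. Say that an \emph{alarm for $u$} occurs if
\begin{enumerate}
\item[(i)] the uniform jump from $o$ is taken,
\item[(ii)] an advance from level $k$ occurs, or
\item[(iii)] the action $u$ is played at a level state.
\end{enumerate}
Without an alarm, the last $k$ steps collect no reward and end at $\bot$, which is absorbing under $\mathsf K$. Therefore $\E V^{\widehat\pi}(1,[m])\le RT\Pr(\text{alarm for }u)$.

Define a reference process on the public states. It treats every guess in the current menu as in the second row of the table, and it redirects the moves in (i) and (ii) to $\bot$. Its transitions, rewards and features do not depend on $u$. The experiment in $\cM_u$ can be coupled with the reference experiment so that they agree until the first alarm for $u$. The alarm thus has the same probability in both.

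In the reference experiment, (i) has probability at most $N/m$. Event (ii) requires $k$ consecutive advances starting from level $1$. Whatever the actions, this has probability at most $p^k\le1/m$ for each of at most $N+1$ starting times. Event (iii) occurs for at most $N+k$ values of $u$ on every sample path. Averaged over $u\in[m]$, the alarm probability is therefore at most $3(N+k)/m$.

Choose a $u$ that attains this bound. By \eqref{eq:gain}, $\E\rho(\widehat\pi)\le 3R(N+k)/(2m)+R/(2m)$. Subtracting from the bound on $\rho^*$ gives \eqref{eq:lower}.
\end{proof}

\begin{corollary}[Exponential sample complexity]\label{cor:exp}
Let $k\ge4$, $q=4k$ and $T=k+2$, so that $d=O(k^4\log k)$, $\tmix\le3k$ and $m=(4k)^k\ge\exp(\Omega(d^{1/4}))$. Every learner with observed features and $N\le m/100$ has, on some $\cM_u$, a gap of at least
\[
\frac R{48}\ \ge\ \frac1{215}\sqrt{\frac{B\eta_B}{d}} .
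\]
In particular:
\begin{enumerate}
\item[(a)] A gap below $1/48$ requires more than $m/100$ transitions, even when $\eta\le1/m$.
\item[(b)] For any $c>1/2$, no polynomial learner guarantees a gap of at most $\epsilon+\mathrm{poly}(d,\tmix)\,\eta_1^{\,c}$ on all ergodic AMDPs with $\|\psi(s,a)\|_2\le1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\gamma^{k+2}\ge1/4$ and $(1-\delta)^{2k}\ge1/2$, so $\Delta\ge1/24$. Also $2(N+k+1)/m\le1/48$. This gives the bound $R/48$. The second inequality follows from $B\eta_B\le20\sqrt d\,T^2R^2$ and $T^4\le d$.

For (a), take $R=1$ and $\Lambda=dm$. For (b), take $\Lambda=d2^k$ and choose $R$ so that $B=1$. Then $R=2^{-k}/\mathrm{poly}(k)$ and $\eta_1\le4^{-k}$. With $\epsilon=R/100$, a polynomial learner uses $2^{O(k)}=o(m)$ transitions. Its guarantee would be $R/100+\mathrm{poly}(k)4^{-ck}$, which is below $R/48$ for large $k$.
\end{proof}

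In part (a), $\log B$ is polynomial in $d$ and $\eta_B$ is smaller than every inverse polynomial in $d$. So a guarantee of the kind proved in \cite{WGS} for all policies cannot hold for AMDPs with log-linear policies. Part (b) shows that allowing polynomial dependence on $B$ does not restore an error floor linear in $\eta_B$.

\begin{corollary}[Constant mixing time]
Let $T=2$ and $R=1$, so that $\tmix\le4$ and $\eta\le20/\Lambda$. For every $\Lambda\ge d$, a gap below $\epsilon=4^{-k}/24$ on all $\cM_u$ requires $N>(q/4)^k/48-k-1$. For $q=4^k$, this bound is $d^{\,\Omega(\log(1/\epsilon))}$.
\end{corollary}
\begin{proof}
We have $\Delta\ge\frac1{12}(9/32)^k\ge4^{-k}/12$, so the first claim follows from \eqref{eq:lower}. For $q=4^k$, both $d$ and $1/\epsilon$ are $2^{\Theta(k)}$, while $(q/4)^k=4^{k(k-1)}$.
\end{proof}

\subsection{Lower bound with known features}

The features of the private states determine $u$, so the family above is easy when $\Psi$ is known. To hide $u$, we include the private states of every $\cM_v$ in every instance. The Q-functions must then be nearly linear at the false private states too, where the linear prediction can be $\Lambda$ times larger than any true value. We realize these predictions through regions that the chain leaves slowly.

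\begin{theorem}\label{thm:known}
For the same parameters, there are ergodic AMDPs $\cM'_u$, $u\in[m]$, that differ only in their transition kernels. They have at most $6d$ features and satisfy
\[
|\cS|\le dm,\qquad |\cA|\le3m\Lambda^2,\qquad \tmix\le18kT\Lambda,\qquad \eta\le10RT/\Lambda .
\]
Every learner that uses $N$ transitions with known features satisfies \eqref{eq:lower} on some $\cM'_u$.
\end{theorem}
\begin{proof}
We use the unscaled features of the table. Let $Z=\{z_1,\dots,z_{k+1},\top,\bot\}$, a set closed under $\mathsf K$. For $s\in Z$, let $\psi^v(s,a)$ be the feature in $\cM_v$. Put $L=2\Lambda(k+3)$, and replace $\zeta$ by $1/(m(L+1))$.

\emph{States and features.} Keep the public states, and replace all other states by the triples
\[
(s,v,h),\qquad s\in Z,\quad v\in[m],\quad h\in Z\cup\{o\}.
\]
The reward at $(s,v,h)$ is $r(s)$. For each $h$, add $n$ coordinates $e'_{hj}$ and put $x'_{h,v}=(qJ)^{-1}\sum_{j\in I_v}e'_{hj}$. The feature of action $a$ at $(s,v,h)$ is $\psi^v(s,a)+x'_{h,v}$. None of these data depend on $u$. The dimension is $d+(k+4)n\le6d$, and there are at most $k(mJ+2)+2+m(k+3)(k+4)\le dm$ states. The new coordinates do not depend on the action, so they do not affect log-linear policies.

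\emph{Transitions at true states.} The public states move as in $\cM_u$, with $z_i$ replaced by $(z_i,u,o)$. From $(s,u,h)$, with probability $\gamma$ the first component moves by the kernel $\mathsf K$ of $\cM_u$. Otherwise the chain restarts. If $h=o$, it restarts at $o$. If $h\in Z$, it restarts at $o$ with probability $1/(L+1)$ and at $(h,u,h)$ with probability $L/(L+1)$. Let $\mathsf P_h$ denote the resulting transition row of $(\bot,u,h)$.

\emph{Transitions at false states.} Let $v\ne u$ and $s\in Z$, and let $V$ be the value of $\pi_w$ in $\cM_u$. By the definition of $\theta^w$, the quantity $\langle\psi^v(s,a),\theta^w\rangle-r(s)$ equals
\[
\begin{cases}
(F(v,u)-\delta)\gamma(1-\delta)V(z_{i+1})-\gamma V(\top)/\Lambda, & s=z_i,\ i\le k,\ a=v,\\
\Lambda\big(\I\{j\in I_u\}-\I\{j\in I_v\}\big)\gamma(1-\delta)V(z_{i+1}), & s=z_{k+1},\ a\text{ has label }(i,j),\\
\gamma V(\top), & s=\top,\text{ or }s=z_{k+1}\text{ and }a\text{ is pass},\\
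0, & \text{otherwise.}
\end{cases}
\]
So it has the form $\sum_{h'\in Z}\lambda_{h'}V(h')$, with coefficients that depend on $(u,v,s,a)$ and not on $w$. Since $V(\bot)=0$, we may choose $\lambda_\bot$ so that $\sum_{h'}\lambda_{h'}=0$. Then all $|\lambda_{h'}|\le\Lambda$. We give action $a$ at $(s,v,h)$ the transition row
\begin{equation}\label{eq:false}
F(v,u)\,\mathsf P_h+\sum_{h'\in Z}\Big(\frac{1-F(v,u)}{k+3}+\frac{\lambda_{h'}}L\Big)\mathsf P_{h'} .
\end{equation}
The weights sum to one. They are nonnegative because $F(v,u)\le1/4$ and $\Lambda/L=1/(2(k+3))$.

Every row gives mass at least $1/(T(L+1))$ to $o$, and $o$ leads to every state. So $\cM'_u$ is ergodic, and Lemma~\ref{lem:restart} gives $\tmix\le2T(L+1)\le18kT\Lambda$.

\emph{Approximation error.} Fix a log-linear policy of $\cM'_u$, and let $w$ be its first $d$ coordinates. Let $\rho'$, $V'$, $Q'$ be its average reward and values, with $V'(\bot)=0$. As before, $\rho'=V'(o)/T$. On the level states and the states $(s,u,o)$, the equations \eqref{eq:bellman} reduce to the same closed system as in $\cM_u$. Hence $Q'=Q$ there.

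For $h\in Z$, the equations on the states $(s,u,h)$ read $Q'=r+C_h/T+\gamma\mathsf KV'$, where
\[
C_h=\frac{L\,V'(h,u,h)+V'(o)}{L+1}-V'(o).
\]
Thus $Q'((s,u,h),a)=Q(s,a)+C_h$. Substituting $V'(h,u,h)=V(h)+C_h$ gives
\[
C_h=L\big(V(h)-V'(o)\big).
\]
Put $C_o=0$, and let $\bar C$ be the average of $C_h$ over $h\in Z$. The equation at $(\bot,u,h)$ says that $\mathsf P_hV'-\rho'=C_h$. By \eqref{eq:false} and $\sum_{h'}\lambda_{h'}=0$, for $v\ne u$ we get
\[
Q'((s,v,h),a)=\langle\psi^v(s,a),\theta^w\rangle+F(v,u)C_h+(1-F(v,u))\bar C .
\]

Extend $\theta^w$ by giving $e'_{hj}$ the coefficient $C_h$ if $j\in I_u$ and $\bar C$ otherwise, and change the coefficient of $e_o$ to $V'(o)$. The inner product of this vector with $x'_{h,v}$ is $F(v,u)C_h+(1-F(v,u))\bar C$, which equals $C_h$ when $v=u$. The approximation is therefore exact at $o$ and at the false states. At all other states it has the same error as in Proposition~\ref{prop:linear}. Hence $\eta\le10RT/\Lambda$.

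\emph{Lower bound.} By Lemma~\ref{lem:restart}, every stationary policy of $\cM'_u$ satisfies $\zeta\|V^\pi\|_\infty\le\zeta RT(L+1)=RT/m$, so \eqref{eq:gain} holds. The rest of the proof of Theorem~\ref{thm:observed} uses only the public states, the states $(s,u,o)$, the bound $\zeta\le1/m$, and the fact that the learner's initial information does not depend on $u$. It applies unchanged.
\end{proof}

\begin{corollary}[Error floor with known features]\label{cor:known}
Let $k\ge4$, $q=4k$, $T=k+2$ and $R=1$. Every learner with known features and $N\le(4k)^k/100$ has, on some $\cM'_u$, a gap of at least
\[
\frac1{48}\ \ge\ \frac{\tmix\,\eta}{48\,d}.
\]
For any $c<1$, no polynomial learner with known features guarantees a gap of at most $\epsilon+\mathrm{poly}(d)\,\tmix^{c}\,\eta$ on all ergodic AMDPs.
\end{corollary}
\begin{proof}
The bound $1/48$ follows as in Corollary~\ref{cor:exp}, and $\tmix\eta\le180kT^2\le d$. For the last claim, we may assume $c\ge0$. Take $\Lambda=d2^k$ and $\epsilon=1/100$. A polynomial learner uses $2^{O(k)}$ transitions, while $\mathrm{poly}(d)\,\tmix^c\,\eta\le\mathrm{poly}(k)\,2^{-(1-c)k}\to0$.
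\end{proof}

\section{Critic: What linear policy evaluation achieves}\label{sec:critic}

We now compare the lower bounds with the performance of SPMD in the two observation models. The proofs of both propositions are in Appendix~\ref{app}.

\subsection{Least-squares critic for the generative model}

The following guarantee combines the analysis of SPMD in \cite{LWL} with the optimal-design argument of Lattimore, Szepesv\'ari and Weisz \cite{LSW}. The method is not new. We record it to confirm that it needs only log-linear policies.

\begin{proposition}\label{prop:gen}
With known features and a generative model, SPMD with a least-squares critic has a gap of at most $\epsilon+(1+\sqrt{2d+2})\,\eta$ after $\widetilde O(d^2\tmix^3\log|\cA|/\epsilon^2)$ transitions.
\end{proposition}

Take $\Lambda=d$ in Corollary~\ref{cor:known}. Then the dimension, $\tmix$ and $\log|\cA|$ are polynomial in $k$, and $\sqrt d\,\eta\le10T/\sqrt d\to0$. For large $k$, a gap of $1/100$ therefore costs $\mathrm{poly}(k)$ transitions with a generative model and more than $(4k)^k/100$ transitions along a trajectory. Both learners have the same prior information.

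\subsection{Exploratory temporal difference learning in the Markovian model}\label{sec:evrtd}

The error $\epsilon_{\mathrm{approx}}$ of \cite{LWL} is measured at the fixed point of EVRTD, so it can exceed $\eta$. We check that it is also small at the log-linear policies of $\cM_u$.

For a policy $\pi$, let $\nu_{\min}=\min_s\nu^\pi(s)$ and $D=\mathrm{diag}(\nu^\pi(s)\pi(a|s))$. Let $\chi$ be the minimum of $x^\top D(I-P^\pi)x$ over $x$ in the range of $\Psi$ with $\|x\|_D=1$. EVRTD samples actions from a perturbed policy $\widetilde\pi$. With $\widetilde D=\mathrm{diag}(\nu^\pi(s)\widetilde\pi(a|s))$, its fixed point $\bar\theta$ solves
\begin{equation}\label{eq:td}
\Psi^\top\widetilde D\big((I-P^\pi)\Psi\bar\theta-r+\rho(\pi)\mathbf 1\big)=0 .
\end{equation}
The policy $\widetilde\pi$ raises every probability that is at most $\underline\pi/2$ to $\underline\pi$, and scales the others down proportionally. We take $\underline\pi=\chi\nu_{\min}/(9|\cA|)$, which meets the requirement in \cite[Section 4.2.2]{LWL}.

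\begin{proposition}\label{prop:td}
In $\cM_u$ with the features of Theorem~\ref{thm:observed}, for every log-linear policy $\pi$, equation \eqref{eq:td} has a unique solution, and
\[
\spn{\Psi\bar\theta-Q^\pi}=O\big(RT^3dm^2/\Lambda\big).
\]
Moreover, the smallest eigenvalues of $\widetilde D$, $\Psi^\top D\Psi$ and $\Psi^\top\widetilde D\Psi$ are at least $(Tdm\Lambda)^{-O(1)}$.
\end{proposition}

Take the parameters of Corollary~\ref{cor:exp} with $R=1$, $\Lambda=m^4$ and $k$ large. The fixed-point error is then at most $1/m$ at every policy that SPMD can generate. For constant $\epsilon$, the bound \eqref{eq:lwl} is $m^{O(1)}$, whereas every learner needs more than $m/100$ transitions for a gap below $1/48$. Both $d$ and $\tmix$ are polylogarithmic in $m$. So the exponents of the coverage constants in \eqref{eq:lwl} may be improvable, but under the hypothesis that its proof uses, the two constants cannot both be replaced by their logarithms.

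\section{Conclusions}

Nearly linear Q-functions for all log-linear policies make policy mirror descent efficient with a generative model. Along a single trajectory they do not make any algorithm efficient. Without coverage, a polynomial learner must accept an error floor of order $\sqrt{\eta_1/d}$ with observed features, and of order $\tmix\eta/d$ with known features. We have not proved matching upper bounds. We also do not know whether the hardness persists for $\eta=0$, for polynomially many actions, or for regularized AMDPs.

\appendix
\section{Proofs of Section~\ref{sec:critic}}\label{app}

\subsection{Proof of Proposition~\ref{prop:gen}}

We use two published results.
\begin{itemize}
\item \cite[Theorem 1 and Lemma 3]{LWL}. Suppose that, given the past, each critic output $\widehat Q$ for the current policy $\pi$ satisfies $\spn{\E\widehat Q-Q^\pi}\le\varsigma$ and $\E\spn{\widehat Q}^2\le\kappa^2$. With a suitable constant stepsize, a uniformly random one of the first $K$ SPMD iterates has a gap of at most $\kappa\sqrt{\log|\cA|/K}+\varsigma$. If the outputs are linear in the features, all iterates are log-linear.
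\item \cite[Lemma 3.9]{Todd}, as used in \cite{LSW}. For any finite set of vectors spanning $\mathbb R^{d'}$, there is a distribution $\varrho$ on $\widetilde O(d')$ of them whose second moment matrix $G$ satisfies $x^\top G^{-1}x\le2d'$ for every $x$ in the set.
\end{itemize}

Add a constant feature, which does not change the policy class, and pass to a basis of the feature span. Its dimension is $d'\le d+1$. Let $\Pi$ be the $\varrho$-weighted least-squares fit. By the Cauchy--Schwarz inequality, $\|\Pi f\|_\infty\le\sqrt{2d'}\|f\|_\infty$. Since $\Pi$ fixes constants, the same bound holds in the span seminorm. Since it fixes the whole feature span, $\spn{\Pi Q^\pi-Q^\pi}\le(1+\sqrt{2d'})\eta$ for every log-linear $\pi$.

To evaluate $\pi$, run one trajectory of length $H$ from each pair in the support of $\varrho$. Let $Y$ be the vector of total rewards, and output $\widehat Q=\Pi Y$. Then $\spn{\widehat Q}\le\sqrt{2d'}H$. By \eqref{eq:bellman},
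\[
\E\widehat Q=\Pi\big(Q^\pi+H\rho(\pi)\mathbf 1-\mathsf PP_\pi^{H-1}V^\pi\big).
\]
The matrix $P_\pi^{\tmix}$ contracts the span by $1/2$, so $\spn{V^\pi}\le2\tmix$. Hence, for some $H=O(\tmix\log(2d\tmix/\epsilon))$, the last term contributes at most $\epsilon/2$ to the bias. We can therefore take $\varsigma=(1+\sqrt{2d'})\eta+\epsilon/2$ and $K=\lceil8d'H^2\log|\cA|/\epsilon^2\rceil$. Each iteration uses $\widetilde O(d'H)$ transitions, which gives the stated total. \qed

\subsection{Proof of Proposition~\ref{prop:td}}

The stationary distribution $\nu^\pi$ is the normalized $\gamma$-discounted occupancy of $\mathsf K$ started at $o$. Hence
\[
\nu^\pi(\bot)\ge\frac\gamma2\ge\frac14,\qquad \nu_{\min}\ge\frac{\gamma\zeta}{2T|\cS|}\ge\frac1{4Tdm^2}.
\]

Let $x=\Psi\theta$. Every feature vector occurs at a twin, for all actions of that twin. So both $\|x\|_D^2$ and $\|x\|_{\widetilde D}^2$ are at least $\nu_{\min}\|x\|_\infty^2$. The coordinates of $\theta$ can be read off successively from the values of $x$ at $o$, at $\top$, at the low actions, at the high actions and at the audit state. This gives $\|\theta\|_\infty\le6q\Lambda\|x\|_\infty$. The bounds on $\Psi^\top D\Psi$ and $\Psi^\top\widetilde D\Psi$ follow.

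Next we bound $\chi$. Let $(s,a)$ and $(s',a')$ be consecutive pairs of the stationary chain. With probability $1/T$ the chain restarts at $o$, where $x$ does not depend on the action. Therefore
\[
x^\top D(I-P^\pi)x=\tfrac12\E\big(x(s,a)-x(s',a')\big)^2\ge\frac{\mathrm{Var}(x(s,a))}{2T}\ge\frac{\nu^\pi(\bot)}{2T}\|x\|_D^2 .
\]
The last step is the Cauchy--Schwarz inequality, using that $x$ vanishes at $\bot$. Thus $\chi\ge1/(8T)$.

Since $\chi\le2$ and $\nu_{\min}\le1/2$, we have $|\cA|\underline\pi\le1/9$. So $\widetilde\pi\ge\frac49\underline\pi$ everywhere, which gives the bound on $\widetilde D$. Also $\|\widetilde\pi(\cdot|s)-\pi(\cdot|s)\|_1\le2|\cA|\underline\pi\le\chi\nu_{\min}/4$ for all $s$. It follows that $|x^\top(\widetilde D-D)(I-P^\pi)x|\le\frac12\chi\nu_{\min}\|x\|_\infty^2$, and so
\[
x^\top\widetilde D(I-P^\pi)x\ge\tfrac12\chi\nu_{\min}\|x\|_\infty^2 .
\]
In particular, \eqref{eq:td} has a unique solution.

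Now let $\pi=\pi_w$. Let $\theta^w$ be the vector of Proposition~\ref{prop:linear}, multiplied by $2\Lambda$ to match the scaled features, and take $x=\Psi(\bar\theta-\theta^w)$. By \eqref{eq:td} and $(I-P^\pi)Q^\pi=r-\rho(\pi)\mathbf 1$,
\[
x^\top\widetilde D(I-P^\pi)x=x^\top\widetilde D(I-P^\pi)(Q^\pi-\Psi\theta^w)\le\frac{10RT}{\Lambda}\|x\|_\infty .
\]
Combining the last two displays gives $\|x\|_\infty\le640RT^3dm^2/\Lambda$. Proposition~\ref{prop:linear} and the triangle inequality finish the proof. \qed

\end{document}
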